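# Post-Hoc Learning to Defer at All Costs Is Equivalent to Agnostically Learning Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-hoc deferral scorer is meant to be trained once and re-thresholded whenever expert costs change. We characterize the complexity of doing this with $K$ experts, when the scorer must match retraining over a given class of routers at every cost vector. The problem is polynomial-time equivalent to distribution-free agnostic learning of Boolean disjunctions. Hardness holds for every training loss and architecture, for classes where retraining takes linear time, and for thresholds tuned with full knowledge of the distribution. Against just $K+1$ fixed routers, it extends to every policy that never withdraws a deferral when costs fall. Under sparse LPN, and unconditionally for statistical query algorithms, no efficiently learned Chow-type rule can guarantee even a $K^{-o(1)}$ fraction of the gain of retraining. Conversely, we give a subexponential algorithm for all bounded task losses, and a polynomial-time algorithm when the routers are listed explicitly and thresholds may be tuned.

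## 1 Introduction

A prediction system can often pass an input to one of many specialists, whether people or larger models. The cost of calling each specialist changes with prices and workload. Learning to defer (L2D) studies how to make these calls (Chow, 1970; Madras et al., 2018). Consistent surrogate losses are known for one expert (Mozannar and Sontag, 2020) and for several (Verma et al., 2023; Mao et al., 2023), with costs typically fixed before training.

In post-hoc L2D the models are frozen and only a deferral scorer is fitted (Jitkrittum et al., 2023). Soen et al. (2026) obtain this scorer as a density-ratio between ideal distributions. Their experiments sweep the threshold of a single scorer, while their exact guarantee covers the zero-one loss at one cost. They ask for guarantees that cover general losses, many costs at once, and several experts.

At the population level, regression on the experts' losses meets all three requests. That regression function may be unlearnable, however, even when a good router is easy to find for each cost. The question that remains is:

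*If we can efficiently retrain for any given costs, can we efficiently train one scorer that does as well at all costs?*

For binary outcomes, omniprediction gives a positive answer (Gopalan et al., 2022; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). In higher dimensions, the standard route uses decision calibration (Zhao et al., 2021; Gopalan et al., 2023), which is hard to audit for general decision problems (Gopalan et al., 2024). This obstructs only one method, since omniprediction does not require calibration (Casacuberta et al., 2026). Rivkin et al. (2026) prove sample lower bounds for much richer loss families. For deferral, as we will see, polynomially many samples suffice.

We make the following contributions (summarized in Table 1):

- *An exact characterization*: Training once for all costs is possible in polynomial time if and only if disjunctions are agnostically learnable in polynomial time (Theorem 3.1). The benchmark classes used for hardness are themselves trivial to learn.
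- *Unconditional lower bounds*: Statistical query algorithms need complexity $K^{\Omega(\log(1/\varepsilon))}$ to reach regret $\varepsilon$, even with optimally tuned thresholds (Theorem 3.3).
- *Hardness of approximation*: Efficiently learned Chow-type rules cannot guarantee a $K^{-o(1)}$ fraction of the gain of retraining (Theorem 4.1).
- *Algorithms*: Time $\exp(\tilde O((K/\varepsilon)^{1/3}))$ always suffices (Corollary 3.2). With tuned thresholds and an explicit list of routers, polynomial time suffices (Theorem 4.2).

| Decisions are made by | Benchmark is an explicit list | Benchmark has a retraining oracle |
|---|---|---|
| Chow's rule on one scorer | equivalent to disjunctions | equivalent to disjunctions |
| Any nested policy | equivalent to disjunctions | equivalent to disjunctions |
| Tuned thresholds on one scorer | polynomial time | equivalent to disjunctions |

*Table 1: The complexity of matching retraining at all costs.*

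## 2 Settings

Let $(X,Y)\sim P$. Fix a base model $h$, experts $h^{(1)},\dots,h^{(K)}$, and a task loss $\ell$ with values in $[0,1]$. The *gain* of expert $k$ is
$$G_k=\ell(X,Y,h(X))-\ell(X,Y,h^{(k)}(X))\in[-1,1].$$
Index $0$ denotes the base model, and every vector indexed by experts is given a zeroth coordinate equal to $0$.

**Learning to Defer.** A *router* is a map $r:\mathcal X\to\{0,\dots,K\}$. At costs $c\in[0,1]^K$, minimizing the L2D risk is the same as maximizing the net gain
$$U(r;c)=\mathbb E[G_{r(X)}-c_{r(X)}].$$
A benchmark $\mathcal R$ is a class of routers containing $r\equiv0$. Retraining aims for $\mathrm{OPT}(c)=\sup_{r\in\mathcal R}U(r;c)$.

**Scorers and Policies.** A *scorer* is a map $s:\mathcal X\to\mathbb R^K$. A *policy* is a family $(r_c)$ of routers indexed by costs. Both may use fresh random coins on each input.

**Definition 2.1.**

- The *Chow policy* of $s$ is $r_c(x)=\arg\max_{0\le k\le K}\,(s_k(x)-c_k)$, with ties going to the smallest index.
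- A policy is *nested* if, for every $x$, the probability that $r_c(x)=0$ is nondecreasing in each coordinate of $c$.
- Given upward-closed sets $T_1,\dots,T_K\subseteq\mathbb R$, expert $k$ *qualifies* at $x$ if $s_k(x)\in T_k$. A *threshold router* of $s$ picks a qualified expert, by an arbitrary rule, and returns $0$ exactly when none qualifies.

A Chow policy is nested and consists of threshold routers. The *regret* of a policy and the *tuned regret* of a scorer are, respectively,
$$\sup_c\,[\mathrm{OPT}(c)-U(r_c;c)]
\qquad\text{and}\qquad
\sup_c\ \inf_{r\text{ threshold router of }s}[\mathrm{OPT}(c)-U(r;c)].$$
Both lie in $[0,3]$. In tuned regret, the thresholds and the choice among qualified experts may depend on $P$ and are free of computational charge.

A learner *achieves* regret $\varepsilon$ if its output has expected regret at most $\varepsilon$ for every $P$. It is *efficient* if training and evaluation take time $\mathrm{poly}(K,1/\varepsilon)$.

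> **Ideal Distributions:** Let $Q^{(k)}$ be the KL-marginal ideal distribution of model $k$ at temperature $\gamma$ (Soen et al., 2026). Then $\gamma\log(dQ^{(k)}/dQ^{(0)})(x)$ equals $\mathbb E[G_k\mid X=x]$ up to a constant. Any estimate of such ratios is a scorer, whatever the divergence, link, or training loss. Testing the ratios against thresholds gives a threshold router.

**Retraining.** A *retraining oracle* receives an accuracy $\xi$ and sample access to $(X,W)$ with $W\in[-2,2]^K$. With any requested confidence, it returns a router $\hat r$ satisfying
$$\mathbb E W_{\hat r(X)}\ge\sup_{r\in\mathcal R}\mathbb E W_{r(X)}-\xi.$$
Taking $W=G-c$ retrains at costs $c$. Oracle calls and evaluations of returned routers have unit cost.

**Agnostic Learning.** Disjunctions are *efficiently agnostically learnable* if there is a $\mathrm{poly}(n,1/\xi)$-time algorithm with the following guarantee. For every distribution on $\{0,1\}^n\times\{\pm1\}$, with probability at least $3/4$, it returns an efficiently evaluable hypothesis whose error is within $\xi$ of the best disjunction of literals. Repetition and validation boost the confidence.

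A *statistical query* (SQ) learner receives no examples. It asks for expectations of functions $\phi(X,Y)\in[-1,1]$ and receives adversarial answers within a tolerance $\zeta$.

## 3 One Scorer for All Costs

**The Specialist Problem.** Our hard instances use binary labels and the zero-one loss. An input is a pair $(\iota,z)$ with a type $\iota\in\{0,\dots,K\}$ and flags $z\in\{0,1\}^K$. The base model predicts $0$ and expert $k$ predicts $z_k$, so $G_k=z_k(2Y-1)$.

*Stump* $k$ is the router that calls expert $k$ when $z_k=1$ and otherwise returns $0$. Let $\mathcal R_{\rm stump}$ consist of the $K$ stumps and $r\equiv0$. Let $\mathcal R_{\rm type}$ allow a different member of $\mathcal R_{\rm stump}$ on each type.

Empirical risk minimization over either class takes linear time. In fact, estimates of $O(K^2)$ means determine a near-optimal router for every $c$. Any difficulty must therefore come from the form required of the policy.

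**Theorem 3.1.** *The following are equivalent.*

*(a) Disjunctions are efficiently agnostically learnable.*

*(b) There is an efficient learner that, for any models, bounded task loss, and benchmark with a retraining oracle, outputs a deterministic scorer whose Chow policy achieves regret $\varepsilon$.*

*(c) In the specialist problem, an efficient learner outputs a scorer achieving tuned regret $\varepsilon$ against $\mathcal R_{\rm type}$.*

*(d) In the specialist problem, an efficient learner outputs a nested policy achieving regret $\varepsilon$ against $\mathcal R_{\rm stump}$.*

The proof is in Appendices B and C. To see where disjunctions arise, suppose each expert is slightly worth its price on the inputs it flags. When only expert $k$ is affordable, the policy must defer on most of $\{z_k=1\}$. When a set $S$ of experts is affordable, nestedness then forces it to defer on most of $\{\bigvee_{k\in S}z_k=1\}$.

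The experts may do badly on this union despite doing well on each constituent set. A learner can safely imitate the stumps only if no such $S$ exists, so its output reveals whether the labels correlate with a disjunction. Tuned thresholds need not be nested. For them, we add anchor inputs that force the same union.

**Corollary 3.2.**

1. *A learner as in (c) or (d) would give polynomial-time PAC learning of DNF formulas. None exists if local pseudorandom generators of every polynomial stretch exist.*
2. *The guarantee in (b) is attainable in time $\exp(\tilde O((K/\varepsilon)^{1/3}))$.*
3. *It is also attainable with $\mathrm{poly}(K/\varepsilon)$ oracle calls and additional examples, in time $\mathrm{poly}(K/\varepsilon)\cdot O(1/\varepsilon)^K$.*

Thus the obstacle is computational, and it disappears for any fixed number of experts. For SQ learners, the lower bound needs no assumption.

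**Theorem 3.3.** *Let $K=tn$ and $\varepsilon=8^{-t}/(12000\,t^2)$. An SQ learner that attains the regret guarantee in (c) or (d) with $Q$ queries of tolerance $\zeta$ has $Q/\zeta^2>n^t$.*

For $t\le\sqrt K$, this bound is $K^{\Omega(\log(1/\varepsilon))}$.

> **Accuracy-Deferral Curves:** Thresholds are often chosen to meet deferral rates. Suppose that every $r\in\mathcal R$ is matched, within $\varepsilon$ in task loss, by a mixture of threshold routers that calls no expert more often than $r$ does. Then the scorer has tuned regret at most $\varepsilon$. Our lower bounds for (c) therefore also apply to matching the multi-expert accuracy-deferral surface.

> **Sleeping Experts and Omniprediction:** Kanade and Steinke (2012) encode disjunctions through the availability of experts. Their benchmark, the class of all rankings, expresses the disjunctions itself, whereas ours is easy to learn. The idea that a small benchmark can rule out uninformative predictors also appears in the statistical lower bounds of Rivkin et al. (2026).

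## 4 Relaxing the Guarantee

**A Fraction of the Gain.** One might settle for part of what retraining achieves. For $\theta\in(0,1]$, the *$\theta$-regret* of a policy is
$$\sup_c\,[\theta\,\mathrm{OPT}(c)-U(r_c;c)].$$

Call a policy *separable* if it decides whether expert $k$ qualifies from $x$, $k$, $c_k$, and its coins alone. It then picks a qualified expert by any rule, or returns $0$ if there is none. The learner outputs the qualification test. This includes Chow policies and all rules whose $k$th threshold is a learned function of $c_k$.

We use the *sparse learning parity with noise* (sparse LPN) assumption; see Alekhnovich (2003) and Applebaum et al. (2010). For a uniform secret $\sigma\in\{\pm1\}^{t\times n}$, an equation consists of a uniform $(j_1,\dots,j_t)\in[n]^t$ and a sign $y$ with conditional mean $\beta\prod_i\sigma_{i,j_i}$. The assumption is that some constant $\beta\in(0,1)$ has the following property. For every $a$ there is a $t$ such that no $O(n^a)$-time algorithm distinguishes these equations from ones with uniform signs, with advantage $1/3$ for all large $n$. The usual non-partite version implies this one, by keeping only equations with one variable in each of $t$ blocks.

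**Theorem 4.1.** *Assume sparse LPN, and fix an integer $a\ge1$. Consider learners that receive an explicit benchmark list of at most $K$ routers and output a separable policy.*

1. *There is $\kappa>0$ such that no learner with time $O((K/\varepsilon)^a)$ achieves $K^{-\kappa}$-regret $\varepsilon$ for all $K$ and $\varepsilon$.*
2. *For every constant $\theta\in(0,1]$, there are constants $\varepsilon>0$ and $M$ such that no learner with time $O(K^a)$ achieves $\theta$-regret $\varepsilon$ against all lists of $M+1$ routers.*

*Both statements hold unconditionally for SQ learners, with $\max(Q,1/\zeta)$ in place of time.*

The proof is in Appendix D.

**Tuning Against a List.** The one easy case in Table 1 uses thresholds that reproduce how often a benchmark router calls each expert.

**Theorem 4.2.** *Given $\mathcal R=\{r_1,\dots,r_N\}$, an algorithm running in time $\mathrm{poly}(N,K,1/\varepsilon)$ outputs $s$, $\gamma>0$, and $\tau^1,\dots,\tau^N\in[0,1]^K$ with the following property. Let $\pi_j$ choose $k\in\{0,\dots,K\}$ with probability proportional to $\exp((s_k(x)-\tau^j_k)/\gamma)$. With probability at least $1-\varepsilon/6$,*
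$$U(\pi_j;c)\ge U(r_j;c)-\varepsilon/2\qquad\text{for all }j\text{ and all }c.$$
*All the $\pi_j$ are threshold routers of one randomized scorer, which therefore achieves tuned regret $\varepsilon$.*

The proof is in Appendix C.3. At costs $c$, one uses the thresholds of the listed router with the best estimated net gain. By Theorem 3.1(d), this policy cannot efficiently be made nested unless disjunctions are easy. Tuning thresholds can therefore be computationally more powerful than applying Chow's rule.

## 5 Conclusion

With many experts, replacing retraining by one thresholded scorer is equivalent to a central open problem of computational learning theory. Under standard assumptions, no choice of divergence or surrogate gives an efficient general guarantee. Positive results must restrict the experts, costs, benchmark, or distribution, or let costs enter the router more freely. It remains open whether polynomial time is possible for each fixed $\varepsilon$, with an exponent that grows as $\varepsilon\to0$.

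## A Limitations

Our lower bounds concern worst-case distributions and many independently varying costs. They do not contradict Bayes consistency. The equivalence loses polynomial factors in accuracy, and we do not prove superpolynomial hardness at one fixed $\varepsilon$. Theorem 4.1 covers separable policies only, while Theorems 3.1 and 3.3 cover arbitrary tuning and arbitrary nested policies. Our algorithms are iterative and do not minimize a fixed density-ratio loss.

## B From Deferral to Disjunctions

### B.1 Construction

Let $K=tn$, and split the experts into $t$ blocks of size $n$. A *transversal* $S=\{k_1,\dots,k_t\}$ contains one expert $k_i$ from each block $i$. Write $\mathrm{OR}_S(z)=\bigvee_{k\in S}z_k$.

Fix $\alpha\in(0,1]$ and put $\delta=\alpha/12$. We treat two cases together, setting
$$\rho=\delta/t\ \text{ in the tuned case (c)},\qquad \rho=1\ \text{ in the nested case (d)}.$$
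Given a distribution $D$ of $(z,y)\in\{0,1\}^K\times\{\pm1\}$, define $P_D$ as follows.

- With probability $\rho$, draw $(z,y)\sim D$, set $X=(0,z)$, and set $Y=1$ with probability $3/4-y/4$. Then $\mathbb E[G_k\mid z,y]=z_k(1-y)/2$.
- For each $i\in[t]$, with probability $(1-\rho)/t$, let $X$ be the *anchor* $u_i$, which has type $i$ and flags exactly block $i$. Set $Y=1$ with probability $3/4-\delta$. Experts in block $i$ have mean gain $1/2-2\delta$ at $u_i$, and the others have gain $0$.

We use two kinds of cost vectors. In $c^k$, expert $k$ costs $1/2-\delta$. In $c^S$, each expert of the transversal $S$ costs $1/2-3\delta$. All other experts cost $1$.

For $k$ in block $i$, define
$$d_k=\begin{cases}\Pr[z_k=1,\ s_k(0,z)\le s_k(u_i)]&\text{in the tuned case},\\[2pt]
\Pr[z_k=1,\ r_{c^k}(0,z)=0]&\text{in the nested case}.\end{cases}$$
Here $z$ is drawn from $D$, and separate evaluations use independent coins. The *defect* is $d=\max_kd_k$. It depends only on the learner's output and the law of $z$. It can be estimated efficiently without knowing any tuned thresholds.

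### B.2 Helper Lemma

Write $\mathrm{Reg}$ for the regret relevant to each case, under $P_D$.

**Lemma B.1.**

1. *If $y$ is uniform and independent of $z$, then $\mathrm{Reg}\ge\rho\delta d$.*
2. *If $\mathbb E_D[y\,\mathrm{OR}_S(z)]\ge\alpha$ for some transversal $S$, then $\mathrm{Reg}\ge\rho(\alpha/4-td/2)$.*

*Proof of 1.* Fix $k$ in block $i$ and use costs $c^k$. The benchmark can use stump $k$ on type $0$ and never defer on the anchors. This earns $\rho\delta\Pr[z_k=1]$.

Let $r$ be any router. On type $0$, its conditional net gain is at most $\delta\,\mathbf 1\{z_k=1,\ r(0,z)=k\}$. At $u_i$, every deferral has net gain at most $-\delta$. At the other anchors, no action has positive net gain. Hence
$$\mathrm{OPT}(c^k)-U(r;c^k)\ge\rho\delta\Pr[z_k=1,\ r(0,z)\ne k]+\frac{(1-\rho)\delta}{t}\Pr[r(u_i)\ne0].\tag{1}$$
In the nested case, take $r=r_{c^k}$. The right side is at least $\delta d_k$.

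In the tuned case, let $r$ be any threshold router of $s$. If $r(0,z)=k$ and $r(u_i)=0$, then $s_k(0,z)\in T_k$ and $s_k(u_i)\notin T_k$, so $s_k(0,z)>s_k(u_i)$. Therefore
$$d_k\le\Pr[z_k=1,\ r(0,z)\ne k]+\Pr[r(u_i)\ne0].$$
Since $(1-\rho)/t\ge\rho$, the right side of (1) is at least $\rho\delta d_k$. Maximize over $k$. ∎

*Proof of 2.* Use costs $c^S$. The benchmark can use stump $k_i$ at each anchor $u_i$ and never defer on type $0$. This earns $(1-\rho)\delta$. For any router $r$, put
$$v_i=\Pr[r(u_i)\ne k_i],\qquad e=\Pr[\mathrm{OR}_S(z)=1,\ r(0,z)=0].$$
At $u_i$, action $k_i$ has net gain $\delta$, and every other action has net gain at most $0$.

On type $0$, condition on $(z,y)$.

- If $\mathrm{OR}_S(z)=0$, every expert either has gain $0$ or costs $1$. No action has positive net gain.
- If $\mathrm{OR}_S(z)=1$, every expert has mean gain at most $(1-y)/2$ and costs at least $1/2-3\delta$. Any deferral therefore earns at most $3\delta-y/2$. Not deferring earns $0\le(3\delta-y/2)+1/2$.

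The mean net gain on type $0$ is thus at most $3\delta-\alpha/2+e/2=-\alpha/4+e/2$. It follows that
$$\mathrm{OPT}(c^S)-U(r;c^S)\ge\frac{(1-\rho)\delta}{t}\sum_iv_i+\rho\Big(\frac\alpha4-\frac e2\Big).\tag{2}$$
Also, $e\le\sum_i\Pr[z_{k_i}=1,\ r(0,z)=0]$.

In the nested case, take $r=r_{c^S}$. Since $c^S\le c^{k_i}$ coordinatewise, the $i$th summand is at most $d_{k_i}$. So $e\le td$, and (2) gives the claim.

In the tuned case, let $r$ be any threshold router. If $r(0,z)=0$ and $r(u_i)=k_i$, then $s_{k_i}(0,z)<s_{k_i}(u_i)$. The $i$th summand is therefore at most $d_{k_i}+v_i$, and $e\le td+\sum_iv_i$. After substitution in (2), the coefficient of $\sum_iv_i$ is $(1-\rho)\rho-\rho/2\ge0$. Dropping that term gives the claim. ∎

Now set
$$\varepsilon=\frac{\alpha^3}{12000\,t^2}\le\frac{\rho\delta\alpha}{80\,t}.$$
By Markov's inequality, a learner achieving regret $\varepsilon$ has $\mathrm{Reg}\le\rho\delta\alpha/(8t)$ with probability at least $0.9$. On that event, Lemma B.1 gives
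$$d\le\frac{\alpha}{8t}\ \text{ under hypothesis 1},\qquad d\ge\frac{\alpha}{4t}\ \text{ under hypothesis 2}.\tag{3}$$

### B.3 Proof of Theorem 3.1: Each of (c) and (d) Implies (a)

We use the "Learning by Refutation" lemma of Kothari and Livni (2018). Let $\mathcal C$ be a class of $\{\pm1\}$-valued functions. Suppose a test on i.i.d. pairs $(w,y)$ runs in time $T$ and satisfies:

- if $\sup_{f\in\mathcal C}\mathbb E[yf(w)]\ge\eta$, it outputs "structure" with probability at least $2/3$;
- if $y$ is uniform and independent of $w$, it outputs "noise" with probability at least $2/3$.

Then $\mathcal C$ is agnostically learnable to excess error $\eta+\xi$ in time $\mathrm{poly}(T,1/\xi)$. The reduction uses the test as a black box and preserves the law of $w$, so a distribution-free test gives a distribution-free learner.

We construct such a test for disjunctions, with $\eta=4\alpha$. After adding negated variables, it suffices to treat monotone disjunctions of $w\in\{0,1\}^n$. Take $t=n$, and let $z$ consist of $t$ copies of $w$. Every nonempty monotone disjunction of $w$ is then $\mathrm{OR}_S(z)$ for a transversal $S$. The test is:

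1. Estimate $\mathbb Ey$ to within $\alpha/2$. If the estimate is below $-\alpha$, output "structure".
2. Simulate examples from $P_D$, and run the deferral learner with the above $\varepsilon$.
3. Estimate $d$ on fresh examples to within $\alpha/(20t)$. Output "structure" if the estimate exceeds $3\alpha/(16t)$, and "noise" otherwise.

With polynomially many examples, all estimates are accurate with probability at least $0.9$.

If $y$ is uniform and independent of $w$, then (3) shows that the test outputs "noise" with probability at least $0.8$. Suppose instead that $\mathbb E[y(2\,\mathrm{OR}(w)-1)]\ge4\alpha$ for some monotone disjunction. Then either $\mathbb Ey\le-2\alpha$ or $\mathbb E[y\,\mathrm{OR}(w)]\ge\alpha$. Step 1 detects the first case. In the second case the disjunction is nonempty, and step 3 detects it by (3). The success probability is again at least $0.8$.

The test takes time $\mathrm{poly}(n,1/\alpha)$. Choosing $\alpha$ and $\xi$ proportional to the desired excess error proves (a). ∎

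### B.4 Proof of Theorem 3.3

We combine Lemma B.1 with the orthogonality argument of Blum et al. (1994). Let $z$ be uniform. In $D_0$, let $y$ be uniform and independent of $z$. In $D_S$, let $y=-\chi_S(z)$, where $\chi_S(z)=\prod_{k\in S}(-1)^{z_k}$. Then $\mathbb E_{D_S}[y\,\mathrm{OR}_S]=2^{-t}$, and we take $\alpha=2^{-t}$.

For a query $\phi$, the expectations under $P_{D_S}$ and $P_{D_0}$ differ by
$$\frac\rho4\,\mathbb E\big[\chi_S(z)\big(\phi((0,z),1)-\phi((0,z),0)\big)\big].$$
By Parseval's identity, the squares of these differences sum to at most $1/4$. The exact $P_{D_0}$ answer is therefore invalid for at most $1/(4\zeta^2)$ of the $n^t$ transversals.

Suppose $Q/\zeta^2\le n^t$, and run the learner with exact $P_{D_0}$ answers. By (3), its output has $d\le\alpha/(8t)$ with probability at least $0.9$. For each fixing of its coins, all answers are also valid for at least $3/4$ of the transversals.

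Let the oracle for $P_{D_S}$ give the $P_{D_0}$ answer whenever that answer is valid. By Lemma B.1(2), the expected regret, averaged over $S$, is at least
$$0.9\cdot\frac34\cdot\frac{3\rho\alpha}{16}>\varepsilon.$$
This is a contradiction. ∎

## C From Disjunctions to Deferral

### C.1 Helper Lemma

We use the standard multicalibration update (Hébert-Johnson et al., 2018). Fix $\xi>0$ and start from $s\equiv0$. In each round:

1. Propose finitely many functions $\psi:\mathcal X\to\mathbb R^K$ with $\|\psi(x)\|_2\le1$.
2. Estimate each $\mathbb E\langle\psi,G-s\rangle$ to within $\xi$ on fresh data.
3. If some estimate is at least $2\xi$, replace $s$ by $s+\xi\psi$, clipped to $[-1,1]^K$. Otherwise stop.

**Lemma C.1.** *If all estimates are accurate, there are at most $K/\xi^2$ updates. Every $\psi$ proposed in the last round satisfies $\mathbb E\langle\psi,G-s\rangle\le3\xi$.*

*Proof.* An accepted $\psi$ has true correlation at least $\xi$, so the update lowers $\mathbb E\|G-s\|_2^2$ by at least $2\xi^2-\xi^2$. Clipping cannot increase this quantity, which starts at no more than $K$. The last claim is the stopping condition. ∎

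We cap the number of updates at this bound. The final scorer is evaluated by replaying the updates in order. Below, $e_k$ is the $k$th unit vector and $e_0=0$.

### C.2 Proof of Theorem 3.1: Remaining Implications

We first show that (a) implies (b). The argument follows the loss outcome indistinguishability scheme of Gopalan et al. (2023). The step specific to deferral is that the regions of Chow's rule are conjunctions.

Put $\Delta=1/\lceil4/\varepsilon\rceil$ and $\xi=\varepsilon/(36K)$. Given the current $s$, let $\bar s$ be $s$ rounded down to multiples of $\Delta$, and let $(r_c)$ be the Chow policy of $\bar s$. We propose $K+1$ functions per round.

First, call the retraining oracle on $W=G-s$ with accuracy $\xi$, and propose $\psi=e_{\hat r(x)}$.

Second, for each $k\in[K]$, form the $O(K/\varepsilon)$ Boolean features
$$\mathbf 1\{\bar s_k(x)-\bar s_j(x)\ge v\},\qquad j\in\{0,\dots,K\}\setminus\{k\},\quad v\in\Delta\mathbb Z\cap[-2,2].$$
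For every $c$, the region $\{r_c=k\}$ is a conjunction of these features. Indeed, it requires $\bar s_k-\bar s_j>c_k-c_j$ for $j<k$ and $\bar s_k-\bar s_j\ge c_k-c_j$ for $j>k$, and each requirement is one feature.

Give each example a random sign $y$ with conditional mean $(s_k-G_k)/2$. By De Morgan's law, (a) provides an agnostic learner for conjunctions. Run it with accuracy $\xi$, let $\hat C$ be the set where its hypothesis is positive, and propose $\psi=-e_k\mathbf 1_{\hat C}$. A classifier with positive set $C$ has error $\Pr[y=1]-\mathbb E[y\mathbf 1_C]$. Hence every conjunction $C$ satisfies
$$\mathbb E[(s_k-G_k)\mathbf 1_C]\le\mathbb E[(s_k-G_k)\mathbf 1_{\hat C}]+2\xi.$$

At termination, Lemma C.1 gives, for all $r\in\mathcal R$, all $c$, and all $k$,
$$\mathbb E[G_r-s_r]\le4\xi,\qquad\mathbb E[(s_k-G_k)\mathbf 1\{r_c=k\}]\le5\xi.$$
Using $\bar s\le s\le\bar s+\Delta$ and the definition of $r_c$,
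$$\begin{aligned}
U(r_c;c)&\ge\mathbb E[\bar s_{r_c}-c_{r_c}]-5K\xi\\
&\ge\mathbb E[\bar s_r-c_r]-5K\xi\\
&\ge U(r;c)-\Delta-(5K+4)\xi\ \ge\ U(r;c)-\varepsilon/2.
\end{aligned}$$
We output $\bar s$. Choose the confidences so that all subroutines succeed with probability at least $1-\varepsilon/6$. Since regret is at most $3$, its expectation is at most $\varepsilon$. This proves (b).

Finally, (b) implies (c) and (d). Both benchmark classes have logarithmic size $O(K\log(K+1))$ and linear-time empirical risk minimization, so they have efficient retraining oracles. The Chow policy is nested and consists of threshold routers. ∎

*Proof of Corollary 3.2.* Efficient agnostic learning of conjunctions implies efficient PAC learning of DNF (Kearns et al., 1994). Daniely and Vardi (2021) rule it out under the following assumption: for each $a>1$, some constant-arity predicate makes Goldreich's generator, on a random hypergraph with $n^a$ edges, pseudorandom against polynomial-time tests with advantage above $1/3$. This gives part 1.

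Diakonikolas et al. (2025) agnostically learn disjunctions on $n$ variables to excess error $\xi$ in time $2^{\tilde O(n^{1/3}\log(1/\xi))}$. Using their learner above, with $n=O(K/\varepsilon)$, gives part 2.

For part 3, a conjunction of our features is determined by at most one threshold for each $j$. There are thus $O(1/\varepsilon)^K$ distinct conjunctions, and exhaustive empirical risk minimization over them needs polynomially many examples. ∎

### C.3 Proof of Theorem 4.2

Put $\gamma=\varepsilon/(6\ln(K+1))$ and $\xi=\varepsilon/36$. Let $p_j=\mathbb E\,e_{r_j(X)}$. For the current $s$, define on $[0,1]^K$
$$F_j(\tau)=\mathbb E\Big[\gamma\ln\sum_{k=0}^Ke^{(s_k(X)-\tau_k)/\gamma}\Big]+\langle\tau,p_j\rangle.$$
This is the semi-dual of entropic optimal transport (Genevay et al., 2016). Dughmi et al. (2017) use similar prices to preserve a distribution in mechanism design.

Let $\pi_\tau(x)\in\mathbb R^K$ list the softmax probabilities of the experts. Then $\nabla F_j=p_j-\mathbb E\pi_\tau$, and the Hessian is at most $I/\gamma$. We find $\tau^j$ with
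$$\max_{c\in[0,1]^K}\langle\nabla F_j(\tau^j),\tau^j-c\rangle\le\varepsilon/6\tag{4}$$
by Frank-Wolfe steps. Estimate the gradient to $\ell_1$ error $\varepsilon/24$, and find the vertex $c$ maximizing the estimated inner product. If that value is at most $\varepsilon/8$, then (4) holds. Otherwise the true value is at least $\varepsilon/12$, and moving a fraction $\gamma\varepsilon/(12K)$ of the way toward $c$ lowers $F_j$ by at least $\gamma\varepsilon^2/(288K)$. Since $F_j$ varies by at most $2$ on the cube, polynomially many steps suffice.

In each round of Appendix C.1, compute every $\tau^j$, set $\pi_j=\pi_{\tau^j}$, and propose $\psi_j=(e_{r_j}-\pi_j)/2$. At termination, for every $c$,
$$U(\pi_j;c)-U(r_j;c)=\mathbb E\langle\pi_j-e_{r_j},G-s\rangle+\mathbb E\langle\pi_j-e_{r_j},s-\tau^j\rangle+\langle\mathbb E\pi_j-p_j,\tau^j-c\rangle.$$
The first term is at least $-6\xi$ by Lemma C.1. The second is at least $-\gamma\ln(K+1)$, because a softmax average is within that amount of the maximum. The third is at least $-\varepsilon/6$ by (4). The sum is at least $-\varepsilon/2$. Polynomially many fresh examples make all estimates accurate with probability at least $1-\varepsilon/6$.

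Finally, let $g_0,\dots,g_K$ be independent standard Gumbel variables, and set $\tilde s_k=s_k+\gamma(g_k-g_0)$. The router $\arg\max_k(\tilde s_k-\tau^j_k)$ has law $\pi_j$ and is a threshold router of $\tilde s$. ∎

## D Hardness of Approximation

### D.1 Construction

Fix an arity $t$, a bias $\beta\in(0,1)$, and $\theta\in(0,1]$. Set
$$M=\lceil4t/\theta\rceil,\qquad K=Mn,\qquad\Gamma=\beta(\theta/8)^t,\qquad\delta=\Gamma/8,\qquad\varepsilon=\theta\Gamma/16.$$
Inputs are $x\in[n]^M$, labels are binary, and the loss is zero-one. The base model predicts $0$. Expert $(i,j)\in[M]\times[n]$ predicts $\mathbf 1\{x_i=j\}$. The benchmark consists of $r\equiv0$ and the $M$ routers $r_i(x)=(i,x_i)$. In every cost vector below, each expert is either *cheap*, with cost $1/2-\delta$, or has cost $1$.

Given a source of equations, run the following experiment.

1. Draw a uniform $t$-subset $J\subseteq[M]$.
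2. Convert each equation $(j_1,\dots,j_t,y)$ into an example. Put its indices in the coordinates $J$ of $x$, fill the other coordinates uniformly, and set $Y=1$ with probability $3/4-y/4$.
3. Train the learner on these examples.
4. Convert one fresh equation into a pair $(x,y)$. Using one draw of the policy's coins, let $I$ be the set of $i$ such that expert $(i,x_i)$ qualifies at $x$ when it is cheap.
5. Output
$$Z=y\big(1-2^{-|I\cap J|}\big)+\beta\,2^{-t}\,\mathbf 1\{J\subseteq I\}.$$

Separability makes $I$ well defined. Note that $|Z|\le2$, and that computing $Z$ does not require the secret.

### D.2 Helper Lemma

**Lemma D.1.** *Suppose the learner achieves $\theta$-regret $\varepsilon$. With uniform signs, $\mathbb EZ\ge\Gamma$. With equations from any fixed secret $\sigma$, $\mathbb EZ\le\Gamma/2$.*

*Proof.* All probabilities include the randomness of training.

*Uniform signs.* Make exactly block $i$ cheap. Router $r_i$ earns $\delta$. The policy can earn a positive conditional net gain only by calling $(i,x_i)$, so it earns at most $\delta\Pr[i\in I]$. Hence $\Pr[i\in I]\ge\theta-\varepsilon/\delta=\theta/2$, and $\mathbb E|I|\ge\theta M/2$.

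Here $J$ is independent of $I$. By Jensen's inequality,
$$\Pr[J\subseteq I]=\mathbb E\frac{\binom{|I|}{t}}{\binom Mt}\ge\mathbb E\Big(\frac{(|I|-t)_+}{M}\Big)^t\ge(\theta/4)^t.$$
The first term of $Z$ has mean zero, so $\mathbb EZ\ge\Gamma$.

*Planted signs.* Fix $J$ and index the rows of $\sigma$ by $J$. For $b\in\{\pm1\}^J$, let $c^b$ make expert $(i,j)$ cheap exactly when $i\in J$ and $\sigma_{i,j}=b_i$. Let $A_b$ be the event that $\sigma_{i,x_i}=b_i$ for some $i\in I\cap J$.

On $A_b$, an expert qualifies, so the policy defers and has conditional net gain at most $\delta-y/2$. Off $A_b$, every qualified expert either has gain $0$ or costs $1$, so the net gain is at most $0$. Since $\mathrm{OPT}(c^b)\ge0$, the regret guarantee implies
$$\mathbb E[y\mathbf 1_{A_b}]\le2\delta+2\varepsilon\le\Gamma/2\qquad\text{for every }b.\tag{5}$$

Now
$$\mathbf 1_{A_b}=1-\prod_{i\in I\cap J}\frac{1-b_i\sigma_{i,x_i}}2.$$
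The weights $w(b)=1-\prod_{i\in J}(-b_i)$ are nonnegative and have mean $1$ over uniform $b$. Expanding the products gives
$$\mathbb E_b[w(b)\mathbf 1_{A_b}]=1-2^{-|I\cap J|}+2^{-t}\,\mathbf 1\{J\subseteq I\}\prod_{i\in J}\sigma_{i,x_i}.$$
The equation is fresh, so $\mathbb E[y\prod_{i\in J}\sigma_{i,x_i}\mid x,I]=\beta$. Multiplying by $y$, taking expectations, and applying (5) yields
$$\mathbb EZ=\mathbb E_b\big[w(b)\,\mathbb E[y\mathbf 1_{A_b}]\big]\le\Gamma/2.\qquad∎$$

### D.3 Proof of Theorem 4.1

By Lemma D.1, averaging $O(\Gamma^{-2})$ independent runs distinguishes planted from uniform signs with advantage above $1/3$.

For part 1, choose $t$ so that sparse LPN is hard for time $O(n^{3a+5})$. Put $\theta=n^{-1/(t+1)}$ and $\kappa=1/(2t+2)$. For large $n$ we have $K\le n^2$, so $K^{-\kappa}\ge\theta$. Because $\mathrm{OPT}\ge0$, a learner achieving $K^{-\kappa}$-regret $\varepsilon$ also achieves $\theta$-regret $\varepsilon$. Both $1/\Gamma$ and $1/\varepsilon$ are $O(n)$. Each run, including simulation, takes time $O(n^{3a+3})$. The distinguisher therefore takes time $O(n^{3a+5})$, a contradiction.

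For part 2, keep the same $t$ and let $\theta$ be constant. Then $M$, $\Gamma$, and $\varepsilon$ are constants, and the same contradiction follows.

For SQ learners, take $\beta=1/2$ and a uniform secret. For a fixed query $\phi$, the planted and uniform-sign expectations differ by
$$-\frac\beta4\,\mathbb E_x\Big[\prod_{i\in J}\sigma_{i,x_i}\,\big(\phi(x,1)-\phi(x,0)\big)\Big].$$
The products for distinct values of $x_J$ are orthogonal functions of $\sigma$. So this difference has second moment at most $n^{-t}/4$.

Let the oracle give the exact uniform-sign answer whenever it is valid. By Chebyshev's inequality and a union bound, the learner's output differs from its uniform-sign output with probability at most $Q/(4\zeta^2n^t)$.

The uniform-sign output is independent of $(J,\sigma)$. For that output, averaging over $\sigma$ makes the first term of $Z$ vanish, so $\mathbb EZ\ge\Gamma$ even on a planted equation. For the actual output, the planted half of Lemma D.1 gives $\mathbb EZ\le\Gamma/2$. Since $|Z|\le2$,
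$$Q/\zeta^2\ge\Gamma n^t/2=\Omega(n^{t-1}).$$
In either part, the assumed bounds give $Q/\zeta^2=O(n^{9a})$. Taking $t=9a+2$ gives a contradiction. ∎
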